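\documentclass{siamart171218}
\usepackage{amsmath,amssymb}

\renewcommand{\vec}[1]{\ensuremath{\boldsymbol{#1}}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\Clow}{\underline{C}}
\newcommand{\re}{\operatorname{Re}}
\newsiamremark{remark}{Remark}

\title{A Short Proof of the Eigenvalue Bound for a Boundary-Layer
  Preconditioner in One Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Upwind discretizations of singularly perturbed convection-diffusion
problems can be preconditioned by keeping the matrix intact in the
boundary layer and discarding its weak couplings elsewhere. For
one-dimensional problems with diffusion coefficient $\eps$,
convection coefficient at least $\Clow>0$, and non-negative reaction
coefficient, on meshes of $N$ intervals whose widths outside the layer
are at least $\alpha/N$, MacLachlan, Madden, and Nhan proved that the
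preconditioned matrix has its spectrum in the real interval
$[1-8\delta,1]$, where $\delta=\eps N/(\Clow\alpha)$.

In this paper, we derive their theorem from a scalar recurrence for the
ratios of consecutive entries of an eigenvector. The proof consists of
three one-line inductions and quotes no other result. Under the same
assumptions, changing one of the inductions improves the lower bound to
$(1+2\delta)^{-2}\geq 1-4\delta$, which is the best possible bound in
terms of $\delta$ alone.
\end{abstract}

\begin{keywords}
Convection-Diffusion Problems; Layer-Adapted Meshes; Preconditioning;
Tridiagonal Matrices; Eigenvalue Bounds
\end{keywords}
\begin{AMS}
65F08, 65L11, 15A42
\end{AMS}

\section{Introduction}

We consider the linear systems obtained by applying an upwind
finite-difference scheme to
\begin{equation}\label{eq:1D}
  -\eps u''-c(x)u'+r(x)u=f \text{ on } (0,1), \qquad u(0)=u(1)=0,
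\end{equation}
where $\eps>0$, $c(x)\geq\Clow>0$, and $r(x)\geq0$. For small $\eps$,
the solution typically has a layer at $x=0$. This is usually resolved
with a mesh of $N$ intervals that is very fine near that point, and has
widths of at least $\alpha/N$ elsewhere~\cite{Linss10}. The resulting
matrix, $A$, is nonsymmetric and badly conditioned.

The conditioning of $A$ on Shishkin meshes, and the effect of diagonal
scaling, were studied by Roos~\cite{Ro96}. Elman and
Chernesky~\cite{ElCh93} analysed how relaxation for one-dimensional
convection-diffusion problems depends on the direction of the sweep,
and Gemignani and Poloni~\cite{GePo21} compared the spectral radii of
Gauss-Seidel-type splittings for general Hessenberg M-matrices.
Echeverr\'{\i}a, Liesen, Szyld, and Tich\'y~\cite{ELST18} gave
convergence bounds for a multiplicative Schwarz method on Shishkin
meshes, in which both subdomain problems are solved exactly.

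More recently, MacLachlan, Madden, and Nhan~\cite{MMN22} introduced a
boundary-layer preconditioner, $M$, that replaces the block of $A$
outside the layer by its upper-triangular part. Their main theorem
\cite[Theorem 2.6]{MMN22} places the eigenvalues of $M^{-1}A$ in
$[1-8\delta,1]$, where $\delta=\eps N/(\Clow\alpha)$. Its proof, the
only one of which we are aware, first uses block factorizations to pass
to a pair of Schur complements. The rank-one term in these is estimated
through two lemmas and a corollary on LU factorization. The theory of
2-cyclic matrices~\cite{Varga00} then reduces the problem to a Jacobi
iteration matrix, which is symmetrized and bounded by Ger\v{s}gorin's
theorem.

The present work replaces this sequence of reductions by one
observation. For a trial eigenvalue, $\lambda$, the equation
$A\vec v=\lambda M\vec v$ can be solved row by row from the left-hand
boundary. If $\lambda\notin[1-8\delta,1]$ then, beyond the layer, the
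ratios $v_{i+1}/v_i$ are trapped in a half-line or a half-plane that
excludes zero, so the right-hand boundary condition cannot be met. This
shows both that the spectrum is real and that it obeys the bound. The
same recurrence yields the optimal lower bound, $(1+2\delta)^{-2}$.

The devices used here are classical, and our contribution is their
application to this problem. The invariant half-line is the one behind
Worpitzky's theorem on continued fractions, and the invariant half-plane
is familiar from Stieltjes fractions; see Wall~\cite{Wall48} for both.
The refined estimate is in the spirit of chain-sequence bounds for the
zeros of orthogonal polynomials~\cite{IsLi92}. Our step in the layer is
the usual discrete maximum principle, and is the counterpart of the
pivot inequality in \cite[Lemma 2.4]{MMN22}. Everything that we need is
proved below.

\paragraph{Outline} Sections~\ref{sec:discretization}
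and~\ref{sec:M} fix the notation for the scheme and the
preconditioner. Section~\ref{sec:theory} contains the complete proof of
the theorem of~\cite{MMN22}. The optimal bound, which is not needed for
that proof, is derived in Section~\ref{sec:sharp}.
Section~\ref{sec:conclusions} gives our conclusions.

\section{The one-dimensional problem}\label{sec:1D}

\subsection{Discretization}\label{sec:discretization}

Take any mesh $0=x_0<x_1<\dots<x_N=1$, and write $h_i=x_i-x_{i-1}$,
$\bar h_i=(h_i+h_{i+1})/2$, $c_i=c(x_i)$, and $r_i=r(x_i)$. Row $i$ of
the tridiagonal upwind matrix, $A$, has the stencil
$\bar h_i^{-1}[-a_i,\ d_i,\ -b_i]$, where
\begin{equation}\label{eq:stencil}
  a_i=\frac{\eps}{h_i},\qquad
  b_i=\frac{\eps+c_i\bar h_i}{h_{i+1}},\qquad
  d_i=a_i+b_i+r_i\bar h_i.
\end{equation}
Since $\bar h_i>h_{i+1}/2$, the assumptions on $c$ and $r$ give
\begin{equation}\label{eq:signs}
  a_i>0,\qquad b_i>\Clow/2,\qquad d_i\geq a_i+b_i.
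\end{equation}
We denote the order of $A$ by $n$. Eliminating the boundary values gives
$n=N-1$, while the statement in~\cite{MMN22} has $n=N$. We allow either,
with any $h_{N+1}>0$ used to form the last row when $n=N$.

\subsection{The preconditioner}\label{sec:M}

Split the unknowns into the first $N_L\geq0$, which form the layer set,
$L$, and the remaining $N_I=n-N_L\geq1$, which form the interior set,
$I$. The preconditioner of~\cite{MMN22} is given by
\begin{equation}\label{eq:M}
  A=\begin{bmatrix}A_{LL}&A_{LI}\\A_{IL}&A_{II}\end{bmatrix},\qquad
  M=\begin{bmatrix}A_{LL}&A_{LI}\\A_{IL}&M_{II}\end{bmatrix},
\end{equation}
where $M_{II}$ is the upper-triangular part of $A_{II}$, diagonal
included. Thus, with $m=N_L+1$, we obtain $M$ from $A$ by deleting the
subdiagonal entry in each row $i>m$.

\subsection{Theory}\label{sec:theory}

We can proceed directly to the main result.

\begin{theorem}[{\cite[Theorem 2.6]{MMN22}}]\label{thm:main}
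Let $A$ and $M$ be given by \eqref{eq:stencil} and \eqref{eq:M}, with
$\eps>0$, $c\geq\Clow>0$, and $r\geq0$. Suppose that
$h_i\geq\alpha/N>0$ for $N_L+1\leq i\leq N$, and set
$\delta=\eps N/(\Clow\alpha)$. Then every eigenvalue, $\lambda$, of
$M^{-1}A$ is real and satisfies
\[
  1-8\delta\leq\lambda\leq1.
\]
\end{theorem}

\begin{proof}
Let $A\vec v=\lambda M\vec v$ with $\vec v\neq\vec 0$, and suppose that
$\gamma=1-\lambda$ lies outside $[0,8\delta]$. Setting $v_0=v_{n+1}=0$
and multiplying row $i$ of $(A-\lambda M)\vec v=\vec 0$ by
$\bar h_i/\gamma$ gives
\begin{equation}\label{eq:rows}
  b_iv_{i+1}=
  \begin{cases}
    d_iv_i-a_iv_{i-1}, & 1\leq i\leq m,\\
    d_iv_i-\gamma^{-1}a_iv_{i-1}, & m<i\leq n.
  \end{cases}
\end{equation}
As $v_1=0$ would force $\vec v=\vec 0$, we may take $v_1=1$. For
$i\leq m$, if $0\leq v_{i-1}\leq v_i$, then
$b_iv_{i+1}\geq(d_i-a_i)v_i\geq b_iv_i$. Hence,
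$1=v_1\leq\dots\leq v_{m+1}$, and the ratios $t_i=v_{i+1}/v_i$ satisfy
\begin{equation}\label{eq:ratios}
  t_m\geq1,\qquad
  b_it_i=d_i-\frac{a_i}{\gamma\,t_{i-1}}\quad\text{for } m<i\leq n,
\end{equation}
for as long as they remain nonzero. We show by induction that none of
them vanishes, which contradicts $v_{n+1}=0$.

\emph{Case 1: $\gamma$ is real and $\gamma>8\delta$.} For $i>m$, we have
$a_i\leq\Clow\delta\leq2\delta b_i$. So, if $t_{i-1}\geq1/2$, then
\[
  b_it_i\geq b_i-2a_i/\gamma\geq b_i/2.
\]
Thus, $t_i\geq1/2$ for $m\leq i\leq n$.

\emph{Case 2: $\gamma\in\mathbb{C}\setminus[0,\infty)$.} Write
$\gamma=-\mu^2$ with $\re\mu>0$. Then \eqref{eq:ratios} reads
\[
  b_i\,(\mu t_i)=d_i\,\mu+\frac{a_i}{\mu t_{i-1}}.
\]
The open right half-plane contains $\mu$ and $\mu t_m$, and is closed
under reciprocals, sums, and positive multiples. Thus,
$\re(\mu t_i)>0$ for $m\leq i\leq n$.
\end{proof}

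\begin{remark}
The invertibility of $M$, implicit in the statement, can be seen in the
same way. The equation $M\vec v=\vec 0$ is \eqref{eq:rows} with
$\gamma^{-1}$ replaced by $0$. This makes $v_{n+1}$ a positive multiple
of $v_1$, so $v_1=0$ and $\vec v=\vec 0$.
\end{remark}

\begin{remark}
As in~\cite{MMN22}, the mesh is arbitrary in the layer and need not be
uniform outside it, and $\eps N$ is not required to be small.
\end{remark}

\subsection{Sharpness}\label{sec:sharp}

The lower bound in Theorem~\ref{thm:main} is positive only for
$\delta<1/8$. Moreover, the experiments in \cite[\S 2.5]{MMN22} found
the smallest eigenvalue to be above $1-4\delta$ throughout the tested
cases with $\delta\leq1/8$. A more careful choice of half-line in Case~1
removes the restriction and proves the observed inequality. Define
\[
  \gamma_*=1-\frac{1}{(1+2\delta)^2}
  =\frac{4\delta(1+\delta)}{(1+2\delta)^2}\leq4\delta.
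\]

\begin{theorem}\label{thm:sharp}
Under the assumptions of Theorem~\ref{thm:main}, every eigenvalue,
$\lambda$, of $M^{-1}A$ satisfies
\[
  1-4\delta\leq(1+2\delta)^{-2}\leq\lambda\leq1.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to exclude real
$\gamma=1-\lambda>\gamma_*$. The derivation of \eqref{eq:ratios} used
only $\gamma\neq0$. We claim that
\begin{equation}\label{eq:invariant}
  b_it_i\geq b_i-\Clow/2>0\quad\text{for } m\leq i\leq n,
\end{equation}
which again contradicts $v_{n+1}=0$. This holds for $i=m$, so let $i>m$
and assume it for $i-1$. From \eqref{eq:stencil} and
$\Clow h_{i-1}\geq\eps/\delta$,
\[
  2b_{i-1}-\Clow\geq\frac{2\eps+\Clow h_{i-1}}{h_i}
  \geq\frac{1+2\delta}{\delta}\,a_i.
\]
Consequently,
\[
  \frac{a_i}{t_{i-1}}
  \leq a_i+\frac{\Clow a_i}{2b_{i-1}-\Clow}
  \leq a_i+\frac{\Clow}{2}-\frac{\Clow}{2(1+2\delta)}
  \leq\gamma_*\left(a_i+\frac{\Clow}{2}\right),
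\]
where the last step uses $a_i+\Clow/2\leq\Clow(1+2\delta)/2$. Now
\eqref{eq:ratios} gives $b_it_i\geq d_i-a_i-\Clow/2\geq b_i-\Clow/2$,
as claimed.
\end{proof}

This bound is nearly attained for constant coefficients on any mesh
that is uniform outside the layer, such as a Shishkin mesh.

\begin{proposition}\label{prop:attained}
Suppose that $c\equiv\Clow$, $r\equiv0$, $N_I\geq3$, and $h_i=\alpha/N$
for $m\leq i\leq n+1$. Then $M^{-1}A$ has an eigenvalue
$\lambda<1-\gamma_*\cos^2(\pi/N_I)$.
\end{proposition}

\begin{proof}
For $0<\theta\leq\pi/N_I$, set
\[
  \gamma=\gamma_*\cos^2\theta,\qquad
  \rho=\frac{1+2\delta}{2(1+\delta)\cos\theta},
\]
and generate $v_2,\dots,v_{n+1}$ from $v_0=0$ and $v_1=1$ by
\eqref{eq:rows}. As before, $0<v_m\leq v_{m+1}$, and these two values do
not depend on $\theta$. For $i>m$, we have $a_i=\Clow\delta$,
$b_i=\Clow(1+\delta)$, and $d_i=\Clow(1+2\delta)$, so \eqref{eq:rows}
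becomes $v_{i+1}=(2\rho\cos\theta)v_i-\rho^2v_{i-1}$. Since
$n+1=m+N_I$, solving this recurrence gives
\[
  v_{n+1}=\rho^{N_I-1}\,
  \frac{v_{m+1}\sin(N_I\theta)-\rho\,v_m\sin((N_I-1)\theta)}{\sin\theta}.
\]
This is negative at $\theta=\pi/N_I$. It is positive for small $\theta$,
because $\rho$ tends to a limit less than one as $\theta\to0$. Hence,
$v_{n+1}=0$ for some $\theta\in(0,\pi/N_I)$, and then
$(v_1,\dots,v_n)^T$ is an eigenvector with eigenvalue
$1-\gamma_*\cos^2\theta$.
\end{proof}

\begin{remark}
Fix $\delta>0$, and apply Proposition~\ref{prop:attained} on a uniform
mesh with $\alpha=1$, $N_L=\lfloor N/2\rfloor$, and
$\eps=\Clow\delta/N$. As $N\to\infty$, the smallest eigenvalue tends to
$(1+2\delta)^{-2}$, so no larger function of $\delta$ alone is a valid
lower bound. Since $\gamma_*/\delta\to4$ as $\delta\to0$, the constant
$4$ in Theorem~\ref{thm:sharp} is also optimal.
\end{remark}

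\section{Conclusions}\label{sec:conclusions}

We have shown that the main theorem of~\cite{MMN22} follows from
marching the eigenvector equation across the mesh, using only
\eqref{eq:signs} and the lower bound on the interior meshwidths. With
the same assumptions, the method gives the optimal interval,
$[(1+2\delta)^{-2},1]$, whose lower endpoint is positive for every
$\eps$ and $N$.

These results concern eigenvalues only and, since $M^{-1}A$ is not
normal in general, they do not by themselves bound GMRES residuals. The
argument also relies on $A$ being tridiagonal. A natural question for
future work is whether a matrix-valued version of \eqref{eq:ratios} can
improve the weaker two-dimensional estimate in \cite[\S 3.1]{MMN22}.

\end{document}
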